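\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{constr}{Construction}
\newtheorem{note}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How Many Servers Should a Tiered Gradient Code Wait For?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tiered gradient code launches $n_1$ servers, waits until $c$ of them finish, and then assigns tasks to $n_2-n_1$ further servers. Each server returns one linear combination of partial gradients, and the first $k$ results must determine the full gradient. When the second tier is large, the known codes assign at least half of the data to a server, whatever the value of $c$. This paper determines how much can be gained by waiting longer. Let $\sigma=(n_1-k+1)/n_1$ be the load forced by the first tier alone, let $n_2\ge 3n_1$, and let $N=\min\{n_1,n_2/n_1\}$. If $c\to\infty$ and $c=o(\log N)$, the optimal load is $\max\{\sigma,\frac{e-1}{2e-1}\}+o(1)$. If $c/\log N\to\infty$, it is $\sigma+o(1)$. We also find the limiting load for every fixed $c$ when $\sigma$ is small. The barrier at $\frac{e-1}{2e-1}\approx0.387$ is not caused by the placement of the data. It comes from an anti-concentration inequality that holds even though the master chooses its coefficients after seeing which servers have finished.
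\end{abstract}

\section{Introduction}

Gradient codes \cite{tandon} protect distributed gradient descent against slow servers by giving each data partition to several servers. The tiered gradient codes of Sasi, Lalitha, Aggarwal and Rajan \cite{sasi} lower the cost of this redundancy by postponing part of the assignment. The last $n_2-n_1$ tasks are chosen only when the master knows which $c$ of the first $n_1$ servers have finished. The cost of a code is its \emph{load}, the largest fraction of the data processed by one server.

A larger $c$ delays the second tier, so one would like it to buy a smaller load. The codes of \cite{sasi} for $n_1\le 2(k-1)$ and large $n_2$ have load $1/2$ for every $c$. A counting argument suggests that much more is possible. If each server holds a random fraction $\ell$ of the data, then $c$ servers leave only a fraction $(1-\ell)^c$ untouched. If the second tier had to process only this remainder, its load would tend to zero as $c$ grows, regardless of the size of the system.

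We show that this prediction fails. The $c$ finished tasks overlap, and the master has only $c$ coefficients with which to correct all the overlaps. As an example, let $c=2$. Give $2/11$ of the data to every first-tier server with coefficient $1/2$. Give each of these servers also a random third of the remaining data, with coefficient $1$. The load is about $\frac2{11}+\frac9{11}\cdot\frac13=\frac5{11}$. The sum of two results is correct on the common part and wherever exactly one of the two servers holds the partition. This is a fraction $\frac2{11}+\frac9{11}\cdot\frac49=\frac6{11}$, and so the second tier also needs load $\frac5{11}$. With more finished servers the same design achieves loads decreasing to $\frac{e-1}{2e-1}$, and no further.

The main contribution is a proof that no tiered gradient code does better until $c$ is of order $\log N$. The bound allows any number of partitions and arbitrary real coefficients. We match it with constructions, and we show that the barrier disappears once $c$ is a large multiple of $\log N$. The results are collected in Theorem~\ref{main}.

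{\bf Notation:} We write $[z]=\{1,\dots,z\}$. The parameters satisfy $1\le c<k\le n_1$ and $n_2\ge3n_1$, and
\[
\sigma=\frac{n_1-k+1}{n_1},\qquad N=\min\Big\{n_1,\frac{n_2}{n_1}\Big\}\ge2 .
\]
The data is split into $Q$ equal partitions. A vector $v\in\R^Q$ is viewed as a function on $[Q]$, its weight is $\wt(v)=|\mathrm{supp}(v)|/Q$, and $\one$ is the all-ones vector. The symbol $\E_x$ denotes the average over $x\in[Q]$, and $1_X$ is the indicator of $X$. Entropy $H$, mutual information $I$ and relative entropy $D(\cdot\|\cdot)$ are in nats.

\section{Related Work}

Gradient codes were introduced in \cite{tandon}, where $(n-k+1)/n$ is shown to be the optimal load for one tier of $n$ servers. The tiered model is due to \cite{sasi}. That paper gives constructions and observes the lower bound $\sigma$. For $n_2\ge3n_1$ all of its codes have load at least $1/2$. We know of no published improvement of either bound in this range. A two-stage scheme with a deadline for the first stage is studied in \cite{yang}. Other forms of adaptivity adjust the communication \cite{cao} or the computation \cite{massny} to the number of stragglers, or code across iterations \cite{krishnan}.

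The closest converse results concern gradient coding with partial recovery \cite{sarmasarkar}. There, a counting bound is shown to be tight when servers may send many messages, and further bounds for one message are proved when the number of partitions equals the number of servers. Theorem~\ref{core} gives a one-message bound for any number of partitions (Remark~\ref{partial}). Approximate gradient codes \cite{raviv,charles,wang} measure the error in the Euclidean norm, whereas tiered codes lead to the Hamming distance. Our constructions use sparse random matrices and expansion, as do \cite{charles} and \cite{raviv}.

The constant $1/e$ enters through the Poisson-type Littlewood--Offord inequality of Fox, Kwan and Sauermann \cite{fks}. Their inequality concerns fixed coefficients and independent Bernoulli variables. In a tiered code the supports are arbitrary and the coefficients depend on the finished set, and most of our proof is spent on bridging this gap. Passing to an extremal subfamily in order to gain pseudorandomness is a familiar idea, used for example for sunflowers in \cite{alwz}. The property that we obtain in this way is a strong data processing inequality in the spirit of \cite{ag}.

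\section{Review of Tiered Gradient Codes and Tools}

\subsection{Tiered Gradient Codes \cite{sasi}}

The first tier is described by a real $n_1\times Q$ matrix $F$ with rows $f_1,\dots,f_{n_1}$. Server $i$ returns $\sum_x f_i(x)g_x$, where $g_x$ is the gradient of partition $x$. For each set $M\subseteq[n_1]$ of size $c$, the second tier is described by a real $(n_2-n_1)\times Q$ matrix $B_M$ with rows $b_j$. These matrices form an $(n_1,n_2,k,c)$ \emph{tiered gradient code} if they satisfy the \emph{span condition}: for every $M$, the rows $f_i$ with $i\in M$, together with any $k-c$ other rows of $F$ and $B_M$, have $\one$ in their span.

The load of the code is the largest weight of a row of $F$ or of any $B_M$. Let $L=L(n_1,n_2,k,c)$ be the infimum of the load over all $Q$ and all codes.

The span condition implies that $F$ is an $(n_1,k)$ \emph{gradient code}, that is, any $k$ of its rows have $\one$ in their span. Hence each column of $F$ has at most $k-1$ zeros, and $L\ge\sigma$.

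\subsection{Uniform Convergence}

We use two standard facts about a family $\mathcal F$ of subsets of a finite set $X$ with VC dimension at most $d$, where $d\ge1$.
\begin{itemize}
\item[(V1)] If $\hat\mu$ is the empirical distribution of $t$ independent samples from a distribution $\mu$ on $X$, then $\E\max_{A\in\mathcal F}|\hat\mu(A)-\mu(A)|\le C_0\sqrt{d/t}$, where $C_0$ is an absolute constant \cite[Theorem 8.3.23]{vershynin}.
\item[(V2)] For $0<\eta<1$, there is a subfamily of size at most $e(d+1)(2e/\eta)^d$ such that every member of $\mathcal F$ differs from some member of the subfamily in at most $\eta|X|$ points \cite{haussler}.
\end{itemize}
If $W$ is a space of real functions on $X$ and $z\in\R$, the sets $\{x:w(x)=z\}$ with $w\in W$ have VC dimension at most $\dim W$. Indeed, suppose that $x_1,\dots,x_d$ are shattered. Take $w_0$ equal to $z$ at all of them, and $w_j$ equal to $z$ at exactly those other than $x_j$. Then the functions $w_j-w_0$ are linearly independent.

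\subsection{Poisson-Type Anti-Concentration \cite{fks}}

Let $\beta_m(\rho)=\max_{1\le r\le m}r\rho(1-\rho)^{r-1}$. The first part of the next lemma is the linear case of \cite[Lemma 3.4]{fks}. We repeat the proof from there in order to keep the dependence on $m$.

\begin{lem}\label{lo}
Let $S=\sum_{j=1}^{m'}y_j\xi_j$, where $m'\le m$, the $y_j$ are real, and the $\xi_j$ are independent $\mathrm{Ber}(\rho)$ variables. Then $\Pr(S=z)\le\beta_m(\rho)$ for every $z\neq0$. If all $y_j\ne0$, then $\Pr(S=0)\le\beta_m(\rho)+(1-\rho)^{m'}$.
\end{lem}
\begin{proof}
We use induction on $m'$, the case $m'=0$ being trivial. If all $y_j$ equal $z$, the probability is $m'\rho(1-\rho)^{m'-1}$. Otherwise choose $j$ with $y_j\ne z$ and condition on $\xi_j$. The other terms must sum to $z$ or to $z-y_j$, and both values are nonzero. For the second part, either all $\xi_j$ vanish, or we condition on the first $j$ with $\xi_j=1$. The later terms must then sum to $-y_j\ne0$.
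\end{proof}

\section{Optimal Load of Tiered Gradient Codes}

For $r\ge1$ and $0\le p<1$, define
\[
h_r(p)=\frac{1-rp(1-p)^{r-1}}{1-p},\qquad \theta_r=\min_p h_r(p),\qquad \ell_r=\frac{\theta_r}{1+\theta_r},\qquad \ell_\infty=\frac{e-1}{2e-1}.
\]
For $r\ge2$ let $p_r$ be the minimizer. For example, $\ell_1=1/2$, $\ell_2=(6-2\sqrt2)/7$ and $p_2=1-1/\sqrt2$. By Lemma~\ref{const} below, $\ell_r$ decreases to $\ell_\infty$.

\begin{thm}\label{main}
For every $\eps>0$ there are $\delta,K>0$, depending only on $\eps$, such that the following hold whenever $n_2\ge3n_1$.
\begin{enumerate}
\item For every $c$, we have $L\ge\min\{\ell_c-\eps,\ (\delta\ln N/c)^2\}$.
\item For $c\ge2$, $\sigma\le p_c$ and $n_1$ large in terms of $c$ and $\eps$, we have $L\le\ell_c+\eps$.
\item For $c\ge K$, we have $L\le\max\{\sigma,\ell_\infty\}+\eps$.
\item For $c\ge K\ln N$, we have $L\le\sigma+\eps$.
\end{enumerate}
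\end{thm}

Together with $L\ge\sigma$, this gives the following.

\begin{cor}
Consider any sequence of parameters with $n_2\ge3n_1$.
\begin{enumerate}
\item If $c\ge2$ is fixed, $\sigma\le p_c$ and $N\to\infty$, then $L\to\ell_c$.
\item If $c\to\infty$ and $c/\ln N\to0$, then $L=\max\{\sigma,\frac{e-1}{2e-1}\}+o(1)$.
\item If $c/\ln N\to\infty$, then $L=\sigma+o(1)$.
\item $L\to0$ if and only if $\sigma\to0$ and $c/\ln N\to\infty$.
\end{enumerate}
\end{cor}

For $c=1$, line 1 shows that the load $1/2$ achieved in \cite{sasi} for $n_1\le2(k-1)$ is optimal as $N\to\infty$.

\begin{note}
There is no barrier if servers may return their partial gradients separately. As in \cite{sarmasarkar}, give one partition to each $y$-subset of the first tier, where $y=\max\{n_1-k+1,\lceil\eps n_1\rceil\}$. Any $c$ servers miss at most a fraction $(1-\eps)^c$ of the data, which can be given to every second-tier server. The load is then $\sigma+o(1)$ as $c\to\infty$ and $\eps\to0$ slowly, for all $N$. So line 1 cannot be proved by counting the servers that hold each partition.
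\end{note}

We prove line 1 in Section~\ref{lower}, and lines 2, 3 and 4 in Sections~\ref{fixed}, \ref{plateau} and \ref{above}. The constants have the following properties.

\begin{lem}\label{const}
For $r\ge2$ the minimizer $p_r$ is unique and $0<p_r<1/(r+1)$. The sequence $\theta_r$ decreases from $1$ to $1-1/e$. Moreover, $\beta_c(\rho)\le1-\theta_c(1-\rho)$ for all $\rho\in[0,1]$.
\end{lem}
\begin{proof}
For $r\ge 2$ we have $(1-p)^2h_r'(p)=1-r(1-p)^{r-1}(1-(r-1)p)$. The subtracted term is strictly decreasing on $[0,1/(r-1)]$ and is not positive afterwards. It equals $r>1$ at $p=0$, and $2(r/(r+1))^r<1$ at $p=1/(r+1)$. This proves the first claim.

Since $(r+1)(1-p_r)>r$, we get $h_{r+1}(p_r)<h_r(p_r)$, and so $\theta_{r+1}<\theta_r$. Also $\theta_2<1=\theta_1$. The limit follows from $1-(1-1/r)^{r-1}\le\theta_r\le h_r(1/r)$. Finally, for $r\le c$ we have $1-r\rho(1-\rho)^{r-1}\ge\theta_r(1-\rho)\ge\theta_c(1-\rho)$.
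\end{proof}

\subsection{Reduction to the First Tier}

Let $W_M=\mathrm{span}\{f_i:i\in M\}$ and
\[
\Delta_c(F)=\max_{|M|=c}\ \min_{w\in W_M}\wt(\one-w).
\]
This is the fraction of the data on which the best combination of the first $c$ results is still wrong, in the worst case. The next two lemmas show that it is essentially the load of a large second tier.

\begin{lem}\label{repair}
If $F$ is an $(n_1,k)$ gradient code with rows of weight at most $\ell$, then $L\le\max\{\ell,\Delta_c(F)\}$.
\end{lem}
\begin{proof}
Let every row of $B_M$ be $\one-w$, where $w\in W_M$ attains the minimum. Any one of these rows spans $\one$ together with $W_M$. If no second-tier server is among the $k$ finished ones, the gradient code $F$ applies.
\end{proof}

\begin{lem}\label{reduce}
For every $\eps\in(0,1)$ there is $C>0$ such that every tiered gradient code with load $\ell$ and $n_2-n_1\ge k\exp(C(1+c\sqrt\ell))$ satisfies $\Delta_c(F)\le\ell+3\eps$.
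\end{lem}
\begin{proof}
Fix $M$ and let $t=c\lceil C_0^2/\eps^2\rceil$. Draw $x_1,\dots,x_t$ independently and uniformly from $[Q]$. Let $\zeta$ be the maximum, over $w\in W_M$, of the absolute difference between the empirical and true frequencies of $\{w=1\}$. By (V1), $\E\zeta\le\eps$.

The \emph{trace} of a second-tier server $j$ is $T_j=\{s\in[t]:b_j(x_s)\ne0\}$. Call $j$ \emph{rare} if fewer than $k$ second-tier servers have this trace. If $j$ is not rare, apply the span condition to $M$ and $k-c$ servers with trace $T_j$. It gives $w\in W_M$ with $w(x_s)=1$ for all $s\notin T_j$. Hence, for every $j$,
\begin{equation}\label{trace}
\min_{w\in W_M}\wt(\one-w)\le |T_j|/t+\zeta+1_{\{j\text{ is rare}\}}.
\end{equation}

Now choose $j$ uniformly and put $a=\ell/\eps$. We have $\E|T_j|\le\ell t$, so $\Pr(|T_j|>at)\le\eps$. At most $e^{2t\sqrt a}$ subsets of $[t]$ have size at most $at$. This is trivial for $a>1$, and for $a\le1$ it follows from the usual bound $(e/a)^{at}$. Therefore
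\[
\Pr(j\text{ is rare})\le\eps+\frac{k\,e^{2t\sqrt a}}{n_2-n_1}\le2\eps
\]
if $C$ is large. Taking expectations in \eqref{trace} completes the proof.
\end{proof}

\section{Lower Bound on the Load}\label{lower}

In this section we prove the following statement about arbitrary sparse matrices.

\begin{thm}\label{core}
For every $\eps>0$ there is $\delta>0$ with the following property. Let $F$ be a real $n\times Q$ matrix with rows of weight at most $\ell$, where $0<\ell\le1$. If $1\le c<n$ and $c\sqrt\ell\le\delta\ln n$, then
\[
\Delta_c(F)\ge\theta_c(1-\ell)-\eps .
\]
\end{thm}

The proof has three steps. First, we find a distribution on the servers under which a little information about a server says almost nothing about its support. Second, we sample $M$ from this distribution and show that the master's choice of coefficients carries only $O(c)$ nats of relevant information. Third, we use this near-independence to switch blocks of servers on and off, which reduces the problem to Lemma~\ref{lo}.

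\subsection{A Regular Distribution on the Servers}

For a distribution $\nu$ on $[n]$, let $p_\nu(x)=\nu\{i:f_i(x)\ne0\}$. Then $\E_xp_\nu\le\ell$, and so $\E_x\sqrt{p_\nu}\le\sqrt\ell$. Put $\tau=2\sqrt\ell/\ln n$.

\begin{lem}\label{regular}
There is a distribution $\pi$ on $[n]$ with $\max_i\pi_i\le n^{-1/4}$ such that, with $p=p_\pi$, every distribution $\nu$ on $\mathrm{supp}(\pi)$ satisfies
\begin{equation}\label{sdpi}
\E_x\frac{(\sqrt{p_\nu(x)}-\sqrt{p(x)})^2}{2\sqrt{p(x)}}\le\tau D(\nu\|\pi).
\end{equation}
Terms with $p(x)=0$, for which also $p_\nu(x)=0$, are read as zero.
\end{lem}
\begin{proof}
Let $\pi$ maximize $\Psi(\nu)=\tau H(\nu)-\E_x\sqrt{p_\nu}$ over all distributions on $[n]$. Comparison with the uniform distribution gives $H(\pi)\ge\ln n-\sqrt\ell/\tau=\frac12\ln n$.

If $\nu$ is supported on $\mathrm{supp}(\pi)$, then $\pi+s(\nu-\pi)$ is a distribution for all small $|s|$. The derivative of $\Psi$ along this line vanishes at $s=0$, which gives
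\begin{equation}\label{foc}
\tau\big(H(\nu)+D(\nu\|\pi)-H(\pi)\big)=\E_x\frac{p_\nu-p}{2\sqrt p}.
\end{equation}
By maximality, $\tau(H(\nu)-H(\pi))\le\E_x(\sqrt{p_\nu}-\sqrt p)$. Subtracting this from \eqref{foc} gives \eqref{sdpi}.

Next let $\nu$ be the point mass at $i\in\mathrm{supp}(\pi)$. The right side of \eqref{foc} is at least $-\sqrt\ell/2$. Hence $\ln(1/\pi_i)\ge H(\pi)-\frac14\ln n\ge\frac14\ln n$.
\end{proof}

We fix $\pi$ and $p$ for the rest of the section. The factor $b^{-1/4}$ in the next lemma will let us sum the errors over all scales of $p(x)$.

\begin{lem}\label{block}
Let $1\le b'\le b$ and $X\subseteq\{x:0<p(x)\le1/b\}$. Let $(i_1,\dots,i_{b'})$ have any distribution $\nu$ on $\mathrm{supp}(\pi)^{b'}$. Let $d(x)$ be the total variation distance between the law of $(1_{\{f_{i_a}(x)\ne0\}})_{a\le b'}$ and $\mathrm{Ber}(p(x))^{\otimes b'}$. Then
\[
\E_x[1_X\,d]\le5\,b^{-1/4}\sqrt{\tau D(\nu\|\pi^{\otimes b'})}.
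\]
\end{lem}
\begin{proof}
Let $\nu_a$ be the conditional law of $i_a$ given $i_1,\dots,i_{a-1}$. Coupling one coordinate at a time gives $d(x)\le\sum_a\E|p_{\nu_a}(x)-p(x)|$. Put $A_a=\E\,\E_x[1_X(\sqrt{p_{\nu_a}}-\sqrt p)^2]$ and $A=\sum_aA_a$. By \eqref{sdpi} and the chain rule,
\[
A\le2b^{-1/2}\tau\sum_a\E D(\nu_a\|\pi)=2b^{-1/2}\tau D(\nu\|\pi^{\otimes b'}).
\]
For $u\ge0$ we have $|u-p|\le(\sqrt u-\sqrt p)^2+2\sqrt p\,|\sqrt u-\sqrt p|$. Two applications of the Cauchy--Schwarz inequality give
\[
\E_x[1_Xd]\le\sum_a\big(A_a+2\sqrt{A_a/b}\big)\le A+2\sqrt A.
\]
The left side is at most $1$, so it is at most $3\sqrt A$.
\end{proof}

\subsection{Decoupling the Decoding Coefficients}

Assume that $c^2\le n^{1/4}$, and draw $\mathbf i=(i_1,\dots,i_c)$ from $\pi^{\otimes c}$. Its entries are distinct with probability at least $1/2$. For each tuple with distinct entries, fix $\lambda=\lambda(\mathbf i)\in\R^c$ with $\wt(\one-\sum_a\lambda_af_{i_a})\le\Delta_c(F)$. There is a set $R\subseteq[c]$ such that, with probability at least $2^{-c-1}$, the entries are distinct and $\mathrm{supp}(\lambda)=R$.

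From now on $\mathbf i$ has the law $\PP$ obtained by conditioning on this event. Thus
\begin{equation}\label{kl}
D(\PP\|\pi^{\otimes c})\le(c+1)\ln2 .
\end{equation}
For $J\subseteq R$, put
\[
w_J(x)=\sum_{a\in J}\lambda_af_{i_a}(x),\qquad z_J(x)=|\{a\in J:f_{i_a}(x)\ne0\}|.
\]
Let $\mathbf i_J$ and $\mathbf i_{-J}$ be the entries of $\mathbf i$ inside and outside $J$. An \emph{event} is a set of pairs $(\mathbf i,x)$, and $\PP_x$ denotes its probability over $\mathbf i$ for fixed $x$. By the choice of $\lambda$,
\begin{equation}\label{success}
\E_x\PP_x(w_R=1)\ge1-\Delta_c(F).
\end{equation}

Call an event \emph{$J$-admissible} if it has the form $\mathcal E_0$ or $\mathcal E_0\cap\{w_T=1\}$, where $T\subseteq R\setminus J$ is fixed and $\mathcal E_0$ is determined by $x$ and $\mathbf i_{-J}$. Note that $w_T$ may depend on $\mathbf i_J$ through $\lambda$.

\begin{lem}\label{decouple}
For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds. Let $J\subseteq R$ with $|J|\le b$, let $X\subseteq\{x:0<p(x)\le1/b\}$, let $\mathcal E$ be $J$-admissible, and let $V$ be a set of integers. Put $q(x)=\Pr(\mathrm{Bin}(|J|,p(x))\in V)$. Then
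\[
\E_x\Big[1_X\,\big|\PP_x(\mathcal E\cap\{z_J\in V\})-q(x)\PP_x(\mathcal E)\big|\Big]\le\eta\frac{|X|}Q+5\,b^{-1/4}\sqrt{C_\eta\tau c}.
\]
\end{lem}
\begin{proof}
We may assume that $J$ and $X$ are nonempty. Suppose that $\mathcal E=\mathcal E_0\cap\{w_T=1\}$. For each value of $\mathbf i_{-J}$, consider the sets $\{x\in X:w(x)=1\}$ with $w\in\mathrm{span}\{f_{i_a}:a\in T\}$. They have VC dimension at most $c$. Fix an indexed subfamily as in (V2), depending only on $\mathbf i_{-J}$. Let $\Gamma$ be its first member that differs from $\{x\in X:w_T(x)=1\}$ in at most $\eta|X|$ points, and let $Y$ be the index of $\Gamma$. Put $\mathcal E'=\mathcal E_0\cap\{x\in\Gamma\}$. If instead $\mathcal E=\mathcal E_0$, take $\mathcal E'=\mathcal E$ and $Y$ constant.

The expression inside the absolute value is the expectation over $\mathbf i$ of $1_{\mathcal E}\,(1_{\{z_J\in V\}}-q(x))$. So replacing $\mathcal E$ by $\mathcal E'$ changes the left side by at most $\eta|X|/Q$.

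Let $\nu$ be the conditional law of $\mathbf i_J$ given $(\mathbf i_{-J},Y)$. For each $x$, the event $\mathcal E'$ is determined by $(\mathbf i_{-J},Y)$. By Lemma~\ref{block} and Jensen's inequality, the left side for $\mathcal E'$ is at most $5b^{-1/4}\big(\tau\,\E D(\nu\|\pi^{\otimes|J|})\big)^{1/2}$. Finally,
\begin{align*}
\E D(\nu\|\pi^{\otimes|J|})&=\E D\big(\mathrm{Law}(\mathbf i_J\mid\mathbf i_{-J})\,\|\,\pi^{\otimes|J|}\big)+I(\mathbf i_J;Y\mid\mathbf i_{-J})\\
&\le(c+1)\ln2+\ln\big(e(c+1)(2e/\eta)^c\big)\le C_\eta c,
\end{align*}
where the first term is bounded by the chain rule and \eqref{kl}.
\end{proof}

\subsection{Switching Blocks of Servers}

\begin{proof}[Proof of Theorem~\ref{core}]
We always have $\Delta_c(F)\ge1-c\ell$, so we may assume that $c\ell>\eps$. Then $c\le c^2\ell/\eps\le\delta^2(\ln n)^2/\eps$. For small $\delta$ this gives $c^2\le n^{1/4}$, and the previous subsection applies. Also $\tau c\le2\delta$.

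\emph{Scales.} Let $\gamma,\eta\in(0,1/4)$, to be chosen later, and put $m=\lceil\gamma^{-3/2}\rceil$. If $p(x)=0$, then $w_R(x)=0$. The other points are partitioned by the sets
\[
X_1=\{x:p(x)\ge\gamma\},\qquad X_b=\{x:\gamma\le b\,p(x)<2\gamma\}\quad(b=2,4,8,\dots).
\]
Let $e_b$ be the right side of Lemma~\ref{decouple} for $X=X_b$. Summing a geometric series gives
\begin{equation}\label{errors}
\sum_be_b\le\eta+32\sqrt{2C_\eta\delta}.
\end{equation}
Fix $b$. For functions $u,v$ on $X_b$, write $u\lesssim v$ if $\E_x[1_{X_b}\max\{u-v,0\}]$ is at most $e_b$ times a constant depending only on $\gamma$. Write $u\approx v$ if $u\lesssim v$ and $v\lesssim u$. We will show that
\begin{equation}\label{goal}
\PP_x(w_R=1)\lesssim1-\theta_c(1-p(x))+10\sqrt\gamma .
\end{equation}

On $X_b$ define
\[
P_0=(1-p)^b,\qquad P_1=bp(1-p)^{b-1},\qquad\rho=\frac{P_1}{P_0+P_1}=\frac{bp}{1-p+bp}.
\]
Then $\rho\ge P_1\ge\gamma/2$. We have $\rho=p$ for $b=1$, and $\rho<2\gamma$ for $b\ge2$.

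\emph{Blocks.} Let $m'=\min\{m,\lfloor|R|/b\rfloor\}$, so that $m'\le c$. Choose disjoint sets $J_1,\dots,J_{m'}\subseteq R$ of size $b$, and let $J_0$ be the rest of $R$. If $m'<m$, then $|J_0|<b$, and we put $\mathcal C=\{z_{J_0}=0\}$. If $m'=m$, let $\mathcal C$ be the sure event. For $U\subseteq[m']$ define
\[
\mathcal A_U=\big\{z_{J_j}=1_U(j)\text{ for all }j\in[m']\big\},\qquad
\mathcal S_U=\mathcal C\cap\Big\{w_{J_0}+\sum_{j\in U}w_{J_j}=1\Big\}.
\]
We have $\PP_x(\text{not }\mathcal C)\lesssim2\gamma$, and $\PP_x(z_{J_j}\ge2)\lesssim2\gamma^2$ for $j\in[m']$. Indeed, for $b=1$ these events are empty, and for $b\ge2$ we apply Lemma~\ref{decouple} to the sure event. Since $2\gamma+2m\gamma^2\le6\sqrt\gamma$, it follows that
\begin{equation}\label{split}
\PP_x(w_R=1)\lesssim6\sqrt\gamma+\sum_U\PP_x(\mathcal S_U\cap\mathcal A_U).
\end{equation}

\emph{Switching.} Let $U\subseteq U'\subseteq[m']$ and $j\in[m']\setminus U'$. The event
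\[
\mathcal E=\mathcal S_U\cap\big\{z_{J_s}=1_{U'}(s)\text{ for all }s\in[m']\setminus\{j\}\big\}
\]
is $J_j$-admissible. Lemma~\ref{decouple}, with $V=\{0\}$ and with $V=\{1\}$, gives
\[
\PP_x(\mathcal S_U\cap\mathcal A_{U'})\approx P_0\,\PP_x(\mathcal E)\approx\frac{P_0}{P_1}\,\PP_x(\mathcal S_U\cap\mathcal A_{U'\cup\{j\}}).
\]
Put $\mathcal A=\mathcal A_{[m']}$. We apply this relation once for each $j\notin U$, and then sum over the at most $2^m$ sets $U$. Since $P_0/P_1=(1-\rho)/\rho\le2/\gamma$, we obtain
\begin{equation}\label{switched}
\sum_U\PP_x(\mathcal S_U\cap\mathcal A_U)\approx\rho^{-m'}\sum_U\rho^{|U|}(1-\rho)^{m'-|U|}\,\PP_x(\mathcal S_U\cap\mathcal A).
\end{equation}
Similarly, $m'$ applications of Lemma~\ref{decouple} give $\PP_x(\mathcal A)\approx P_1^{m'}\le\rho^{m'}$. Hence $\rho^{-m'}\PP_x(\mathcal A)\lesssim1$.

\emph{Anti-concentration.} Fix $(\mathbf i,x)\in\mathcal A\cap\mathcal C$. For $j\in[m']$, the sum $y_j=w_{J_j}(x)$ has exactly one nonzero term, because $\lambda_a\ne0$ for $a\in R$. Thus $y_j\ne0$. With independent $\mathrm{Ber}(\rho)$ variables $\xi_j$,
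\[
\sum_U\rho^{|U|}(1-\rho)^{m'-|U|}\,1_{\mathcal S_U}(\mathbf i,x)=\Pr_\xi\Big(\sum_jy_j\xi_j=1-w_{J_0}(x)\Big).
\]
If $m'<m$, the target is $1$, and Lemma~\ref{lo} bounds this probability by $\beta_c(\rho)$. If $m'=m$, the same lemma bounds it by $\beta_c(\rho)+(1-\rho)^m$, and $(1-\rho)^m\le e^{-m\gamma/2}\le2\sqrt\gamma$. Outside $\mathcal C$ the sum is zero. So the right side of \eqref{switched} is $\lesssim\beta_c(\rho)+2\sqrt\gamma$. By Lemma~\ref{const}, $\beta_c(\rho)\le1-\theta_c(1-p)+2\gamma$. Together with \eqref{split}, this proves \eqref{goal}.

Now sum \eqref{goal} over all scales, and use \eqref{success}, \eqref{errors} and $\E_xp\le\ell$. For a constant $C'_\gamma$ depending only on $\gamma$, we get
\[
\Delta_c(F)\ge\theta_c(1-\ell)-10\sqrt\gamma-C'_\gamma\big(\eta+32\sqrt{2C_\eta\delta}\big).
\]
The theorem follows by choosing first $\gamma$, then $\eta$, and then $\delta$ small enough.
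\end{proof}

\begin{proof}[Proof of line 1 of Theorem~\ref{main}]
We may assume that $\eps<1$. Consider a code with load $\ell<(\delta\ln N/c)^2$, so that $c\sqrt\ell\le\delta\ln N$.

A partition held by no server of $M$ is missed by fewer than $k$ second-tier servers. Since $n_2-n_1\ge2k$, at least half of the second tier holds it. Hence $\ell\ge(1-c\ell)/2$, and so $c\sqrt\ell\ge c\ell\ge1/3$. Let $C$ be the constant of Lemma~\ref{reduce} for $\eps/4$. If $\delta\le1/(8C)$, then
\[
\exp\big(C(1+c\sqrt\ell)\big)\le\exp(4Cc\sqrt\ell)\le\sqrt N\le\frac{n_2}{n_1}-1\le\frac{n_2-n_1}k .
\]
For small $\delta$, both Lemma~\ref{reduce} and Theorem~\ref{core} therefore apply with $\eps/4$. They give
\[
\theta_c(1-\ell)-\eps/4\le\Delta_c(F)\le\ell+3\eps/4,
\]
and hence $\ell\ge\ell_c-\eps$.
\end{proof}

\begin{note}\label{partial}
In \cite{sarmasarkar}, any $c$ out of $n$ servers must yield the sum of a fraction $\alpha$ of the partial gradients. With one message per server, this implies $\Delta_c(F)\le1-\alpha$. For load $\ell$ and $c=o(\ln n)$, Theorem~\ref{core} gives $\alpha\le1/e+(1-1/e)\ell+o(1)$. The counting bound \cite[Theorem 1]{sarmasarkar} allows $\alpha\to1$ for every fixed $\ell>0$ when $c\to\infty$.
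\end{note}

\section{Code Constructions}

In the first two constructions, the first tier is a gradient code by the following lemma.

\begin{lem}\label{rows}
Let the rows of $F$ be independent copies of a random vector $f\in\R^Q$ taking finitely many values. Suppose that $\Pr(\langle u,f\rangle=0)\le1-\sigma-\eta$ whenever $\langle u,\one\rangle\ne0$, where $\eta>0$. Then $F$ is an $(n_1,k)$ gradient code with probability at least $1-C_0\eta^{-1}\sqrt{Q/n_1}$.
\end{lem}
\begin{proof}
If $k$ rows do not span $\one$, they are all orthogonal to some $u$ with $\langle u,\one\rangle\ne0$. The hyperplane $u^\perp$ then has empirical frequency at least $k/n_1>1-\sigma$, which exceeds its probability by more than $\eta$. These hyperplanes have VC dimension at most $Q$, so the claim follows from (V1) and Markov's inequality.
\end{proof}

For $r\ge2$ and $0<p\le1/2$, put
\[
\beta=rp(1-p)^{r-1},\qquad t=1-\frac1{2-p-\beta},\qquad\ell(r,p)=\frac{1-\beta}{2-p-\beta}=\frac{h_r(p)}{1+h_r(p)}.
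\]
Since $\beta\le1/2$, we have $0\le t<1/2$. The value of $t$ is chosen so that
\begin{equation}\label{balance}
(1-t)(1-p)=t+(1-t)\beta=1-\ell(r,p).
\end{equation}

\subsection{Tiered Gradient Codes for Fixed $c$}\label{fixed}

\begin{constr}\label{c1}
Let $r=c\ge2$ and $Q=\lceil\sqrt{n_1}\rceil$. All entries in the first $\lfloor tQ\rfloor$ columns of $F$ equal $1/c$. The other entries are independent $\mathrm{Ber}(p)$ variables. The matrices $B_M$ are those of Lemma~\ref{repair}.
\end{constr}

\begin{thm}\label{t1}
Fix $c\ge2$, $p\in(0,1/2]$ and $\eta>0$. If $\sigma\le p-\eta$ and $n_1$ is large, then with positive probability Construction~\ref{c1} is a tiered gradient code with load at most $\ell(c,p)+\eta$.
\end{thm}
\begin{proof}
Let $\langle u,\one\rangle\ne0$. If $u$ is supported on the first $\lfloor tQ\rfloor$ columns, then $\langle u,f\rangle=\langle u,\one\rangle/c\ne0$. Otherwise, condition on all entries of $f$ except one Bernoulli entry in the support of $u$. This gives $\Pr(\langle u,f\rangle=0)\le1-p$. So Lemma~\ref{rows} applies.

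By \eqref{balance}, the expected fraction of zeros in a row is at least $1-\ell(c,p)$. The expected fraction of ones in a sum of $c$ distinct rows is at least $1-\ell(c,p)-1/Q$. By Hoeffding's inequality, all row weights and $\Delta_c(F)$ are at most $\ell(c,p)+\eta$, except with probability at most $(n_1+n_1^c)e^{-\eta^2Q/2}=o(1)$.
\end{proof}

Line 2 of Theorem~\ref{main} follows by taking $p=p_c+\eta$ with $\eta$ small, because $\ell(c,p_c)=\ell_c$.

\begin{example}
For $c=2$ and $p=1/3$ we get $\beta=4/9$, $t=2/11$ and $\ell(2,1/3)=5/11$. This is the code described in the introduction. By Theorem~\ref{t1}, its load is $5/11+o(1)$ whenever $k\ge0.67\,n_1$, for every $n_2$.
\end{example}

\subsection{Tiered Gradient Codes for $c\ge K$}\label{plateau}

Construction~\ref{c1} needs $\sigma<p$, and the best $p$ tends to zero as $c$ grows. To handle every $\sigma$, we let the common part vary between servers. It takes boundedly many values, so many of the $c$ finished servers share it.

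\begin{constr}\label{c2}
Let $r\ge2$, $p=1/r$ and $\eta\in(0,1)$. Suppose that $\ell'=\max\{\ell(r,p),\sigma+3\eta\}<1$, and define $\kappa\in[0,1)$ by $(1-\kappa)(1-\ell(r,p))=1-\ell'$. The columns form $G=\lceil\eta^{-3}\rceil$ groups, each of size $\lceil\sqrt{n_1}\rceil$. The rows of $F$ are generated independently, in two steps.

First, label the groups independently as common, sparse or dense, with probabilities $(1-\kappa)t$, $(1-\kappa)(1-t)$ and $\kappa$. Condition on the event that the frequency of each label is within $\eta$ of its probability.

Second, choose the entries independently. They equal $1/r$ in a common group, are $\mathrm{Ber}(p)$ in a sparse group, and are uniform on $\{1,\dots,\lceil1/\eta\rceil\}$ in a dense group.

The matrices $B_M$ are those of Lemma~\ref{repair}.
\end{constr}

\begin{thm}
If $c\ge r3^G$ and $n_1$ is large in terms of $r$ and $\eta$, then with positive probability Construction~\ref{c2} is a tiered gradient code with load at most $\ell'+3\eta$.
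\end{thm}
\begin{proof}
Let $\langle u,\one\rangle\ne0$, and choose a group on which the entries of $u$ have a nonzero sum. Let $S$ be the contribution of this group to $\langle u,f\rangle$, and ignore the conditioning for the moment.
\begin{itemize}
\item If the group is common, then $S\ne0$.
\item If it is dense, then $S$ takes each value with probability at most $\eta$.
\item If it is sparse, then $S=0$ with probability at most $1-p$. By Lemma~\ref{lo}, $S$ takes each nonzero value with probability at most $\max_{j\ge1}jp(1-p)^{j-1}$. This maximum is $\beta$, because $p=1/r$.
\end{itemize}
By \eqref{balance}, $S$ takes every value, zero or not, with probability at most $1-\ell'+\eta$. The groups are independent, so the same holds for $\langle u,f\rangle$. By Chebyshev's inequality, the conditioning event has probability at least $1-\eta$, and so conditioning changes any probability by at most $\eta$. Thus $\Pr(\langle u,f\rangle=0)\le1-\ell'+2\eta\le1-\sigma-\eta$, and Lemma~\ref{rows} applies.

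Now fix all labels. By \eqref{balance}, the expected fraction of zeros in a row is at least $1-\ell'-\eta$. The expected fraction of ones in a sum of $r$ distinct rows with the same labels is at least $1-\ell'-2\eta$. By Hoeffding's inequality, all these fractions are at least $1-\ell'-3\eta$, except with probability at most $(n_1+n_1^r)e^{-2\eta^2Q}=o(1)$. Any $c$ rows include $r$ with the same labels, so $\Delta_c(F)\le\ell'+3\eta$.
\end{proof}

We have $\ell(r,1/r)\to\ell_\infty$ as $r\to\infty$, and $n_1>c$. Line 3 of Theorem~\ref{main} follows by taking $r$ large, $\eta$ small and then $K$ large. In the excluded case $\sigma+3\eta\ge1$, the trivial bound $L\le1$ suffices.

\subsection{Tiered Gradient Codes for $c\ge K\ln N$}\label{above}

There are two ways past the barrier, one for each term in the definition of $N$. If $c$ is much larger than $\ln n_1$, the first $c$ results determine almost all of the sum. If $c$ is much larger than $\ln(n_2/n_1)$, they supply the few equations that a sparse second tier can lack.

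\begin{constr}\label{c3}
Let $0<\eta\le1/10$ with $\sigma+3\eta\le1$. Put $Q=\lceil\eta^{-3}\ln n_1\rceil$ and $c_0=\lceil\eta^{-3}\rceil$. Each entry of $F$ is nonzero independently with probability $\sigma+3\eta$.
\begin{itemize}
\item If $c\ge c_0+Q$, the nonzero entries of $F$ are algebraically independent, and the matrices $B_M$ are those of Lemma~\ref{repair}.
\item If $c<c_0+Q$, choose independent sets $Z_j\subseteq[Q]$ for $j\in[n_2-n_1]$, each containing every column independently with probability $\eta$. Let $T_M$ be the set of columns with fewer than $\eta c$ nonzero entries in the rows of $M$. Row $j$ of $B_M$ has support $Z_j\cup T_M$. The nonzero entries of $F$ and of all $B_M$ are algebraically independent.
\end{itemize}
\end{constr}

\begin{thm}
If $K$ is large in terms of $\eta$ and $c\ge K\ln N$, then with positive probability Construction~\ref{c3} is a tiered gradient code with load at most $\sigma+4\eta$.
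\end{thm}
\begin{proof}
Since $n_1>c\ge K\ln2$, both $n_1$ and $c$ are large. The following hold with probability $1-o(1)$.
\begin{itemize}
\item[(a)] Every row of $F$ has weight at most $\sigma+4\eta$.
\item[(b)] Every column of $F$ has at least $(\sigma+2\eta)n_1$ nonzero entries.
\item[(c)] For every $T\subseteq[Q]$ with $|T|\ge\eta Q$, all but at most $c_0$ rows of $F$ have at least $2\eta|T|$ nonzero entries in $T$.
\end{itemize}
Indeed, by Hoeffding's inequality the failure probabilities are at most $n_1e^{-2\eta^2Q}$, $Qe^{-2\eta^2n_1}$ and $2^Q(n_1e^{-2\eta^3Q})^{c_0}\le(2/e)^Q$, respectively.

If the nonzero entries of a matrix are algebraically independent, its rank is the size of a largest matching between rows and columns in its support. By (b), any $k-\eta n_1$ or more rows of $F$ contain at least $\eta n_1\ge Q$ nonzero entries in each column. By Hall's theorem they have rank $Q$. In particular, $F$ is an $(n_1,k)$ gradient code.

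\emph{Case $c\ge c_0+Q$.} By (c), every set of at least $\eta Q$ columns meets the supports of at least $Q$ rows of $M$. By the deficiency form of Hall's theorem, the rows of $M$ have rank at least $(1-\eta)Q$. So some $w\in W_M$ equals $1$ on that many columns. Hence $\Delta_c(F)\le\eta$, and Lemma~\ref{repair} applies.

\emph{Case $c<c_0+Q$.} For large $K$ we have $K\ln N\le c<K\ln n_1$. Hence $N<n_1$, and so $n_2=Nn_1<n_1^2$. Put $s=\lfloor\eta c\rfloor$. The following also hold with probability $1-o(1)$.
\begin{itemize}
\item[(d)] Every $Z_j$ has size at most $2\eta Q$.
\item[(e)] Every set of $s$ columns is disjoint from at most $\eta n_1/2$ of the sets $Z_j$.
\end{itemize}
Property (d) fails with probability at most $n_1^2e^{-2\eta^2Q}$. In (e), the count for a given set is binomial with mean at most $n_1e^{c/K-\eta s}$, which is at most $\eta n_1/12$ for large $K$. By the Chernoff bound, (e) fails with probability at most $2^Q2^{-\eta n_1/2}$.

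Suppose that $|T_M|\ge\eta Q$. By (c), the rows of $M$ have at least $(c-c_0)2\eta|T_M|\ge\eta c|T_M|$ nonzero entries in $T_M$, which contradicts the definition of $T_M$. So $|T_M|<\eta Q$, and the rows of $B_M$ have weight at most $3\eta$.

It remains to check the span condition. Consider $k$ finished servers that include $M$. If at most $\eta n_1$ of them are in the second tier, their first-tier rows already have rank $Q$. Otherwise we verify Hall's condition for a nonempty set $U$ of columns.
\begin{itemize}
\item If $|U|\ge s$, then by (e) it meets the supports of at least $\eta n_1/2\ge Q$ finished servers.
\item If $U$ meets $T_M$, then it meets the support of every finished second-tier server, and there are more than $Q$ of these.
\item In the remaining case, it meets the supports of at least $\eta c\ge s>|U|$ servers of $M$.
\end{itemize}
Hence the finished rows have rank $Q$, and they span $\one$.
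\end{proof}

Line 4 of Theorem~\ref{main} follows by taking $\eta=\min\{\eps/4,1/10\}$. If $\sigma+3\eta>1$, we again use $L\le1$.

\section{Numerical Evaluations}

Table~\ref{tab} lists the constants of Theorem~\ref{main}, obtained by solving $c(1-p)^{c-1}(1-(c-1)p)=1$ for $p=p_c$. For small $\sigma$ and large $N$, waiting for a second server lowers the optimal load from $0.500$ to $0.453$. Waiting for ten lowers it to $0.403$. Any further waiting with $c=o(\ln N)$ gains less than $0.016$. These are limiting values, and they are not claims about small systems.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$c$ & 1 & 2 & 3 & 4 & 10 & $\infty$\\ \hline
$p_c$ & -- & 0.293 & 0.224 & 0.181 & 0.086 & 0\\ \hline
$\theta_c$ & 1 & 0.828 & 0.767 & 0.735 & 0.675 & 0.632\\ \hline
$\ell_c$ & 0.500 & 0.453 & 0.434 & 0.424 & 0.403 & 0.387\\ \hline
\end{tabular}
\caption{Limiting optimal load $\ell_c$ for small $\sigma$. The codes of \cite{sasi} have load $0.5$ in every column.}
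\label{tab}
\end{table}

\section{Conclusions}

We have determined the asymptotically optimal load of tiered gradient codes with a large second tier, on both sides of the scale $c\asymp\log\min\{n_1,n_2/n_1\}$. Below this scale, waiting for more servers cannot bring the load under $\frac{e-1}{2e-1}$. Above it, the load is asymptotically that of the first tier alone. The results concern the linear one-message model of \cite{sasi}, and the constants $\delta$ and $K$ given by the proofs are far from optimized. We have not determined the limiting load when $c/\log N$ tends to a positive constant, or when $c\ge2$ is fixed and $\sigma>p_c$.

\end{document}
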